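\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\ind}{\mathds{1}}
\newcommand{\mymid}{\,|\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\rwt}{r\text{-}\mathsf{wt}}
\newcommand{\Jwt}{J\text{-}\mathsf{wt}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A short proof of reward improvement for guided diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guidance steers a diffusion sampler by adding a difference of two scores to its drift. \citet{jiao2025} found an exact formula for the resulting gain in expected reward, for an arbitrary data distribution and an arbitrary positive integrable reward. We give a short, self-contained proof of their theorem in this generality. The posterior reward is a ratio of two solutions of one linear equation, so the product rule and a single application of It\^o's formula give the identity along each path. The real difficulty is to take expectations, since the guided reward can have infinite mean. We resolve it by noting that the stochastic integral is square integrable over short time intervals, and that identities between nonnegative quantities can be chained whether or not they are finite. The only estimate on the model comes from one application of Jensen's inequality. The same proof gives the guarantees for cost reduction and classifier-free guidance.
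\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A diffusion model turns Gaussian noise into data by following a stochastic differential equation (SDE) driven by the scores of noisy versions of the data distribution \citep{ho2020,song2021}. In applications one usually wants more than a typical sample: it should belong to a given class, or do well under a given reward. The standard tool for this purpose is guidance, which adds a correction to the score \citep{dhariwal2021,ho2022}.

\subsection{Reward improvement under guidance}

The law of a guided sample is rarely available in closed form. Nevertheless, \citet{li2025} identified a statistic that classifier-free guidance (CFG) improves for general data, namely the mean reciprocal of the classifier probability. \citet{jiao2025} extended this to any positive reward $r$ with finite mean. They guide along the difference between the $r$-reweighted score and the original score, and their main theorem takes the form
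\[
\text{gain in expected reward}
=\int \frac{\text{guidance scale}}{t}\,
\E\big[\text{posterior reward}\times\|\text{score difference}\|_2^2\big]\,\dd t .
\]

\paragraph{The original argument.}
The proof in \citet[Sections~6.1 and 6.3, Appendices~C.1, C.2 and C.6]{jiao2025} first uses time reversal to show that the posterior reward is a martingale for the unguided sampler. It then expands conditional expectations over a small time step, with and without guidance, and integrates the difference. The remainders are treated by a second application of It\^o's formula. This calls for bounds on four space derivatives and two time derivatives of the posterior reward, as well as on derivatives of the score.

\paragraph{Arguments under boundedness assumptions.}
More direct calculations are known in restricted settings. \citet[Section~3]{takakura2026} derive an improvement formula for general guidance fields and nonlinear rewards by a generator argument. For an expected reward, they assume that the reward and its gradient are bounded, that the guidance has finite energy, and that sampling starts at a positive time. \citet[Proposition~4.2]{xu2026} compute the It\^o differential of the log-density ratio under CFG, for densities bounded above and below on a cube. In both settings the quantity being tracked is bounded. Neither covers the theorem of \citet{jiao2025}, in which its mean can be infinite even for Gaussian data (Appendix~\ref{app:example}).

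\subsection{Main contributions: a short proof in full generality}

We prove the theorem of \citet{jiao2025} with no additional assumption on the data, the reward or the guidance scale. The proof has three steps.
\begin{itemize}
\item \emph{A pathwise identity.} The product rule and one application of It\^o's formula replace time reversal and the small-time expansions. This is the classical calculation behind Doob's $h$-transform, and we claim no novelty for it.
\item \emph{Expectations over short intervals.} The It\^o integral has mean zero over a short interval whose length does not depend on the current state. All other terms are nonnegative, so these intervals can be chained. This needs a bound on first derivatives only, and uses neither stopping times nor a change of measure.
\item \emph{The initial time.} The SDE is singular at $t=0$. The posterior reward is constant at that time, and Fatou's lemma carries the identity to the limit.
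\end{itemize}
The last two steps allow the direct calculation to reach the full theorem. The statements and the martingale viewpoint are due to \citet{li2025} and \citet{jiao2025}.

\subsection{Organization}
Section~\ref{sec:background} defines the samplers, and Section~\ref{sec:main} states the results. Section~\ref{sec:related} records further related work and the sources of our tools. Section~\ref{sec:analysis} contains the whole proof, and Section~\ref{sec:conclusion} concludes. The appendices construct the sampler started at time zero and work out an example; Section~\ref{sec:analysis} does not rely on them.

\section{Background}
\label{sec:background}

We follow the notation of \citet{jiao2025}. Throughout, $p_{\mathsf{data}}$ is an arbitrary probability distribution on $\R^d$. It need not have a density or any finite moment.

\subsection{Diffusion models}

\paragraph{Forward process.}
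Let $X_0\sim p_{\mathsf{data}}$. All we need about the forward process is that, for $0\le t<1$, the conditional density of $X_{1-t}$ given $X_0=x$ is
\begin{align}\label{eq:kernel}
\varphi_t(y\mymid x)\coloneqq\big(2\pi(1-t)\big)^{-d/2}\exp\Big(-\frac{\|y-\sqrt t\,x\|_2^2}{2(1-t)}\Big).
\end{align}

\paragraph{Backward process.}
With $B$ a standard Brownian motion in $\R^d$, the unguided sampler is
\begin{align}\label{eq:unguided}
\dd Y_t=\Big(\frac12Y_t+\nabla\log p_{X_{1-t}}(Y_t)\Big)\frac{\dd t}{t}+\frac{\dd B_t}{\sqrt t}.
\end{align}
It is stopped at time $1-\delta$, where $0<\delta<1$.

\subsection{Reward-guided diffusion models}

Let $r:\R^d\to(0,\infty)$ be measurable with $\E[r(X_0)]<\infty$. The posterior reward is
\[
r_t(y)\coloneqq\E[r(X_0)\mymid X_t=y].
\]
Let $X_0^{\rwt}$ have law $r(x)\,p_{\mathsf{data}}(\dd x)/\E[r(X_0)]$, and obtain $X_{1-t}^{\rwt}$ from it through the kernel \eqref{eq:kernel}. The guided sampler with scale $w$ is
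\begin{subequations}\label{eq:guided}
\begin{align}
\dd Y_t^w&=\Big(\frac12Y_t^w+\nabla\log p_{X_{1-t}}(Y_t^w)+w\,g_t(Y_t^w)\Big)\frac{\dd t}{t}+\frac{\dd B_t}{\sqrt t},\\
g_t&\coloneqq\nabla\log p_{X_{1-t}^{\rwt}}-\nabla\log p_{X_{1-t}}.
\end{align}
\end{subequations}
The case $w=0$ is \eqref{eq:unguided}. A solution is a continuous process, adapted to a filtration $\{\mathcal F_t\}$ for which $B$ is a Brownian motion, that satisfies the integrated equation between any two positive times in its domain.

\paragraph{Initialization.}
For $s>0$, conditioning on $Y_s^w=y$ means starting \eqref{eq:guided} from $y$ at time $s$. The condition $Y_0^w=y$ in \citet{jiao2025} needs an interpretation, because the noise has infinite variance near $t=0$. The natural one is to start from $y$ at time $\varepsilon$ and let $\varepsilon\downarrow0$. Our proof does not depend on this choice: when we condition on $Y_0^w=y$, we allow \emph{any} solution on $(0,1)$ that is bounded in probability near zero, that is,
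\begin{align}\label{eq:tight}
\lim_{M\to\infty}\limsup_{t\downarrow0}\mathbb P\big(\|Y_t^w\|_2>M\big)=0 .
\end{align}
This holds under every interpretation in which $Y_t^w$ has a limit in distribution as $t\downarrow0$. \citet{jiao2025} take the existence of the process for granted. For completeness, Appendix~\ref{app:start} shows that the limit $\varepsilon\downarrow0$ always exists and satisfies \eqref{eq:tight}.

\section{Main results}
\label{sec:main}

\subsection{Reward improvement and cost reduction}

The case $s=0$ of the following statement is Theorem~1 of \citet{jiao2025}.

\begin{theorem}\label{thm:main}
Let $r>0$ satisfy $\E[r(X_0)]<\infty$, and let $w>0$, $0<\delta<1$ and $0\le s<1-\delta$. For every $y\in\R^d$, the samplers \eqref{eq:unguided} and \eqref{eq:guided} obey
\begin{align}\label{eq:main}
&\E\big[r_\delta(Y_{1-\delta}^w)\mymid Y_s^w=y\big]-\E\big[r_\delta(Y_{1-\delta})\mymid Y_s=y\big]\notag\\
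&\quad=\int_s^{1-\delta}\frac wt\,\E\Big[r_{1-t}(Y_t^w)\big\|\nabla\log p_{X_{1-t}}(Y_t^w)-\nabla\log p_{X_{1-t}^{\rwt}}(Y_t^w)\big\|_2^2\,\Big|\,Y_s^w=y\Big]\dd t .
\end{align}
The subtracted term equals $r_{1-s}(y)<\infty$, and the identity holds in $[0,\infty]$.
\end{theorem}

The value $+\infty$ does occur; see Appendix~\ref{app:example}. In particular, one cannot argue by showing that all terms are integrable over the whole trajectory.

Reversing the sign of the guidance lowers a cost. For a cost function $J$, define $J_t$ and $X_t^{\Jwt}$ as above with $J$ in place of $r$. The case $s=0$ below is Theorem~2 of \citet{jiao2025}.

\begin{theorem}\label{thm:cost}
Let $J>0$ satisfy $\E[J(X_0)]<\infty$, and let $w,\delta,s,y$ be as in Theorem~\ref{thm:main}. If $Y^w$ solves \eqref{eq:guided} with $(J,-w)$ in place of $(r,w)$, then
\begin{align}\label{eq:cost}
&\E\big[J_\delta(Y_{1-\delta})\mymid Y_s=y\big]-\E\big[J_\delta(Y_{1-\delta}^w)\mymid Y_s^w=y\big]\notag\\
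&\quad=\int_s^{1-\delta}\frac wt\,\E\Big[J_{1-t}(Y_t^w)\big\|\nabla\log p_{X_{1-t}}(Y_t^w)-\nabla\log p_{X_{1-t}^{\Jwt}}(Y_t^w)\big\|_2^2\,\Big|\,Y_s^w=y\Big]\dd t ,
\end{align}
and all three terms are finite.
\end{theorem}

\subsection{Consequence for classifier-free guidance}

Given a class $c$, CFG replaces the score in \eqref{eq:unguided} by $(1+w)\nabla\log p_{X_{1-t}\mymid c}-w\nabla\log p_{X_{1-t}}$. Our proof also yields Corollary~1 of \citet{jiao2025}.

\begin{corollary}\label{cor:cfg}
Suppose that class $c$ has prior probability $p(c)>0$. Let $Y^w$ be the CFG sampler and $Y$ its version with $w=0$. Then \eqref{eq:cost} holds with $1/p_{c\mymid X_t}(c\mymid\cdot)$ in place of $J_t$, and with the score difference $\nabla\log p_{X_{1-t}\mymid c}-\nabla\log p_{X_{1-t}}$.
\end{corollary}

\section{Other related work}
\label{sec:related}

Guidance has been analyzed for Gaussian mixtures and other structured targets by \citet{wu2024}, \citet{chidambaram2024} and \citet{bradley2024}. Closer to this paper, \citet[Lemma~1]{azangulov2025} compute the It\^o differential of the log classifier probability along a guided path, and deduce a high-probability guarantee from an exponential supermartingale. Their formula, like that of \citet{xu2026}, is a logarithmic form of our identity \eqref{eq:ito}. \citet{chen2026} give related identities for the probability flow ODE, and \citet{guo2026} use the $h$-transform to impose hard constraints. Formula \eqref{eq:main} can also be viewed as a continuous-time instance of the performance difference lemma of \citet{kakade2002}.

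Our tools are classical. That a ratio of two solutions is harmonic for a transformed generator is the basis of Doob's $h$-transform; see \citet{rogers2000}. Bounds like those of Lemma~\ref{lem:growth} are obtained in \citet{li2025} and \citet{jiao2025} by truncation. We derive them instead by a Jensen argument from the empirical Bayes literature \citep{jiang2009,saha2020}. Subdividing time until a Gaussian exponential moment becomes finite is the device in the textbook proof of Bene\v{s}'s criterion \citep[Section~3.5]{karatzas1991}. We apply it directly to the It\^o integral.

\section{Analysis}
\label{sec:analysis}

\subsection{Preliminaries}

Multiplying $r$ by a positive constant rescales both sides of \eqref{eq:main} and leaves the samplers unchanged. We may therefore assume that $\E[r(X_0)]=1$. Put $\mu=p_{\mathsf{data}}$ and $\nu(\dd x)=r(x)\mu(\dd x)$, and define
\[
p_t(y)\coloneqq\int\varphi_t(y\mymid x)\,\mu(\dd x),\qquad
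q_t(y)\coloneqq\int\varphi_t(y\mymid x)\,\nu(\dd x),\qquad
h_t\coloneqq\frac{q_t}{p_t}.
\]
Then $p_t=p_{X_{1-t}}$ and $g_t=\nabla\log h_t$, and the Bayes rule gives $h_t=r_{1-t}$. From here on we use only that $\mu$ and $\nu$ are probability measures.

By bounded convergence, $p$, $q$ and $h$ are positive and jointly continuous on $[0,1)\times\R^d$, with $h_0\equiv1$. For $0<t<1$, each $(t,y)$-derivative of the kernel is bounded in $x$, locally uniformly in $(t,y)$. Hence the three functions are smooth there, and we may differentiate under the integral sign. The next lemma is the only estimate that we need on them.

\begin{lemma}\label{lem:growth}
For each $T<1$ there is $C<\infty$ such that, for all $0<t\le T$ and $y\in\R^d$,
\[
\|\nabla\log p_t(y)\|_2+\|\nabla\log q_t(y)\|_2\le C(1+\|y\|_2),
\qquad
\|\nabla h_t(y)\|_2\le e^{C(1+\|y\|_2^2)} .
\]
\end{lemma}

\begin{proof}
Let $\xi(x)=(y-\sqrt t\,x)/\sqrt{1-t}$ and $m=\int e^{-\|\xi\|_2^2/2}\dd\mu$. Under the probability measure $\dd\pi=m^{-1}e^{-\|\xi\|_2^2/2}\dd\mu$, the mean of $\xi$ is $-\sqrt{1-t}\,\nabla\log p_t(y)$. Choose $R$ with $\mu(\|x\|_2\le R)\ge1/2$. By Jensen's inequality,
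\[
\exp\Big(\frac{1-t}{2}\|\nabla\log p_t(y)\|_2^2\Big)
\le\int e^{\|\xi\|_2^2/2}\,\dd\pi
=\frac1m
\le2\exp\Big(\frac{(\|y\|_2+R)^2}{2(1-T)}\Big).
\]
Taking logarithms bounds $\nabla\log p_t$, and the same argument with $\nu$ bounds $\nabla\log q_t$. The last claim follows from $\nabla h_t=h_tg_t$ and $h_t(y)=m^{-1}\int e^{-\|\xi\|_2^2/2}\dd\nu\le1/m$.
\end{proof}

On compact time intervals in $(0,1)$, the drift of \eqref{eq:guided} is thus locally Lipschitz with linear growth. In particular, the equation has a unique nonexploding solution from any point at any positive time.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $T=1-\delta$ and $w\ge0$, and write
\[
H_t\coloneqq h_t(Y_t^w),\qquad
A_{s,u}\coloneqq\int_s^u\frac wt\,H_t\,\|g_t(Y_t^w)\|_2^2\,\dd t\ \ge0 .
\]
It suffices to show that the sampler started from $y$ at time $s$ satisfies
\begin{align}\label{eq:goal}
\E[H_T]=h_s(y)+\E[A_{s,T}].
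\end{align}
Indeed, the case $w=0$ shows that the unguided expectation in \eqref{eq:main} is $h_s(y)$, and by Tonelli's theorem the right-hand side of \eqref{eq:main} is $\E[A_{s,T}]$.

\paragraph{Step 1: a pathwise identity.}
The kernel \eqref{eq:kernel} solves the Fokker--Planck equation\footnote{With $z=y-\sqrt t\,x$, one has
$\frac{2t\,\partial_t\varphi}{\varphi}=\frac{td+\langle y,z\rangle}{1-t}-\frac{\|z\|_2^2}{(1-t)^2}$,
$\frac{\Delta\varphi}{\varphi}=\frac{\|z\|_2^2}{(1-t)^2}-\frac d{1-t}$ and
$\frac{\nabla\varphi}{\varphi}=-\frac z{1-t}$.}
\[
2t\,\partial_tf+\Delta f+\langle y,\nabla f\rangle+d\cdot f=0,
\]
and hence so do $p$ and $q$. Substitute $q=hp$, subtract $h$ times the equation for $p$, and divide by $2p$. This gives
\[
t\,\partial_th+\frac12\Delta h+\Big\langle\frac y2+\nabla\log p,\nabla h\Big\rangle=0 .
\]
In It\^o's formula for $h_t(Y_t^w)$, the only drift that survives is therefore $\frac wt\langle g_t,\nabla h_t\rangle=\frac wth_t\|g_t\|_2^2$. For $0<s<u\le T$ we obtain
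\begin{align}\label{eq:ito}
H_u=H_s+A_{s,u}+\int_s^u\frac{\langle\nabla h_t(Y_t^w),\dd B_t\rangle}{\sqrt t}.
\end{align}

\paragraph{Step 2: taking expectations over short intervals.}
Consider a solution on $[a,T]$ with $a>0$. We claim that, for $a\le s<u\le T$,
\begin{align}\label{eq:chain}
\E[\ind_GH_u]=\E[\ind_GH_s]+\E[\ind_GA_{s,u}]\qquad\text{for every }G\in\mathcal F_s .
\end{align}
If this holds for $(s,u)$ and for $(u,v)$, then substituting one identity into the other gives it for $(s,v)$. No finiteness is needed here, because all terms are nonnegative. So it is enough to prove \eqref{eq:chain} when $\log(u/s)$ is at most a fixed positive constant.

Let $Z\coloneqq\sup_{s\le t\le u}\|\int_s^tv^{-1/2}\dd B_v\|_2$. By Lemma~\ref{lem:growth}, the drift has norm at most $C_1(1+\|y\|_2)$ on $[a,T]$ for some constant $C_1$. Gr\"onwall's inequality gives $1+\|Y_t^w\|_2\le e^{C_1}(1+\|Y_s^w\|_2+Z)$ for $s\le t\le u$. By Lemma~\ref{lem:growth} again,
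\[
\sup_{s\le t\le u}\|\nabla h_t(Y_t^w)\|_2^2\le\exp\big(K(1+\|Y_s^w\|_2^2+Z^2)\big),
\]
where the constant $K$ does not depend on $s$ or $u$. The variable $Z^2$ has the law of $\log(u/s)\sup_{t\le1}\|B_t\|_2^2$. The reflection principle, applied to each coordinate, thus shows that $\E[e^{KZ^2}]<\infty$ whenever $K\log(u/s)\le1/4$.

For such $s$ and $u$, multiply \eqref{eq:ito} by the indicator of $G\cap\{\|Y_s^w\|_2\le n\}\in\mathcal F_s$. The It\^o integral now has a square integrable integrand, so its mean is zero. Taking expectations and letting $n\to\infty$ proves \eqref{eq:chain} by monotone convergence.

For a positive starting time $s$, \eqref{eq:goal} is the case of \eqref{eq:chain} in which $u=T$ and $G$ is the whole space.

\paragraph{Step 3: passing to time zero.}
Since $h_t\to1$ locally uniformly as $t\downarrow0$, condition \eqref{eq:tight} implies that $H_t\to1$ in probability. Choose $s_n\downarrow0$ with $H_{s_n}\to1$ almost surely, and let $G_n=\{H_{s_n}\le2\}$. By \eqref{eq:chain},
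\[
\E[\ind_{G_n}H_T]=\E[\ind_{G_n}H_{s_n}]+\E[\ind_{G_n}A_{s_n,T}].
\]
Almost surely $\ind_{G_n}=1$ for all large $n$. The middle expectation tends to $1=h_0(y)$ by bounded convergence. The other two integrands are nonnegative, converge almost surely to $H_T$ and $A_{0,T}$, and never exceed these limits. By Fatou's lemma their expectations tend to $\E[H_T]$ and $\E[A_{0,T}]$, finite or not. This is \eqref{eq:goal} for $s=0$, and the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:cost} and Corollary~\ref{cor:cfg}}

Run the same argument with guidance scale $-w$, keeping the definition of $A_{s,u}\ge0$. The only change is that $A_{s,u}$ stands on the left of \eqref{eq:ito} and \eqref{eq:chain}. Steps~2 and~3 then give
\[
\E[H_T]+\E[A_{s,T}]=h_s(y)<\infty .
\]
Taking $\nu(\dd x)\propto J(x)\mu(\dd x)$ proves Theorem~\ref{thm:cost}. Taking $\mu=p_{\mathsf{data}\mymid c}$ and $\nu=p_{\mathsf{data}}$ gives the CFG sampler, with $h_t=p(c)/p_{c\mymid X_{1-t}}(c\mymid\cdot)$ by the Bayes rule. This proves Corollary~\ref{cor:cfg}. Since we never needed $\nu\ll\mu$, the classes may even have disjoint supports. \qed

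\section{Conclusion}
\label{sec:conclusion}

The reward improvement formula of \citet{jiao2025} rests on two properties of Gaussian smoothing: all smoothed densities solve the same linear equation, and their scores grow at most linearly. The first gives the formula along each path. The second allows one to average over short intervals, and positivity extends the result to the whole trajectory.

\appendix

\section{Construction of the sampler started at time zero}
\label{app:start}

This appendix shows that the natural reading of $Y_0^w=y$ is well defined and falls within the scope of our theorems.

\begin{proposition}\label{prop:start}
Fix probability measures $\mu,\nu$, a scale $w\in\R$ and a point $y\in\R^d$. Let $Y^{w,\varepsilon}$ solve \eqref{eq:guided} with $Y_\varepsilon^{w,\varepsilon}=y$. There is a weak solution $Y^w$ on $(0,1)$ such that, on every $[a,T]\subset(0,1)$, the law of $Y^{w,\varepsilon}$ converges in total variation to that of $Y^w$ as $\varepsilon\downarrow0$. Moreover, $Y_t^w$ converges in distribution to $\mathcal N(0,I_d)$ as $t\downarrow0$, so \eqref{eq:tight} holds.
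\end{proposition}

\begin{proof}
Let $\phi$ be the standard Gaussian density, and put $U_t=(\sqrt\varepsilon\,y+B_t-B_\varepsilon)/\sqrt t$ for $t\ge\varepsilon$. This process solves \eqref{eq:unguided} for standard Gaussian data, and $U_s\sim\mathcal N(\sqrt{\varepsilon/s}\,y,(1-\varepsilon/s)I_d)$.

\paragraph{Step 1: comparison with Gaussian data.}
We show that
\begin{align}\label{eq:eta}
\eta(s)\coloneqq\sup_{0<\varepsilon<s}\TV(Y_s^{w,\varepsilon},U_s)\to0\qquad\text{as }s\downarrow0 .
\end{align}
All limits in this step are taken along an arbitrary sequence of pairs $\varepsilon<s$ with $s\to0$. For $f\in\{p,q\}$, let $\ell_t=f_t/\phi$ and
\[
N_t^f=\int_\varepsilon^t\frac{\langle\nabla\log\ell_v(U_v),\dd B_v\rangle}{\sqrt v},
\]
and write $V_t^f$ for the quadratic variation of $N^f$. Identity \eqref{eq:ito}, for Gaussian data and scale zero, reads $\dd\ell_t(U_t)=\ell_t(U_t)\,\dd N_t^f$. Hence
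\[
\rho\coloneqq\frac{\ell_s(U_s)}{\ell_\varepsilon(y)}=e^{N_s^f-V_s^f/2},
\qquad
\E\big[\sqrt\rho\,e^{V_s^f/8}\big]=\E\big[e^{N_s^f/2-V_s^f/8}\big]\le1,
\]
where the inequality holds because a stochastic exponential is a supermartingale. The variables $U_s$ are tight and $\ell_t\to1$ locally uniformly, so $\rho\to1$ in probability. Consequently,
\[
\E\big[(\sqrt\rho\wedge1)(e^{V_s^f/8}-1)\big]\le1-\E[\sqrt\rho\wedge1]\to0 .
\]
Thus $V_s^f\to0$ in probability, and so does $N_s^f=\log\rho+V_s^f/2$.

The drift of \eqref{eq:guided} exceeds that of $U$ by $t^{-1}[(1-w)\nabla\log(p_t/\phi)+w\nabla\log(q_t/\phi)]$. Let $D$ be the stochastic exponential of $(1-w)N^p+wN^q$ at time $s$. By the above, $D\to1$ in probability. Bene\v{s}'s criterion \citep[Corollary~3.5.16]{karatzas1991} states that the stochastic exponential of $\int\langle\theta_t,\dd B_t\rangle$ is a martingale on a bounded interval if $\theta$ is a progressively measurable functional of $B$ with $\|\theta_t\|_2\le C(1+\sup_{v\le t}\|B_v\|_2)$. For fixed $\varepsilon$ and $s$, this applies by Lemma~\ref{lem:growth}. By Girsanov's theorem and uniqueness, the law of $U$ on $[\varepsilon,s]$ under $D\,\dd\mathbb P$ is that of $Y^{w,\varepsilon}$. Therefore $\TV(Y_s^{w,\varepsilon},U_s)\le\E[(1-D)_+]\to0$, which proves \eqref{eq:eta}.

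\paragraph{Step 2: taking the limit.}
For fixed $s$, the explicit law of $U_s$ gives
\begin{align}\label{eq:near-gaussian}
\limsup_{\varepsilon\downarrow0}\TV\big(Y_s^{w,\varepsilon},\mathcal N(0,I_d)\big)\le\eta(s).
\end{align}
Let $s<a$. By the Markov property, the distance between the laws of $Y^{w,\varepsilon}$ and $Y^{w,\varepsilon'}$ on $[a,T]$ is at most the distance between their laws at time $s$. Its upper limit as $\varepsilon,\varepsilon'\downarrow0$ is thus at most $2\eta(s)$. Letting $s\downarrow0$ shows that these laws are Cauchy in total variation. Their limit is the law of the solution started at time $a$ from the limiting marginal. The limits are consistent as $[a,T]$ varies, so they define a weak solution on $(0,1)$. By \eqref{eq:near-gaussian}, its marginal at time $s$ lies within $\eta(s)$ of $\mathcal N(0,I_d)$.
\end{proof}

\section{An example with infinite expected reward}
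\label{app:example}

Take $d=1$, $X_0\sim\mathcal N(0,1)$, $r(x)=e^{x^2/4}/\sqrt2$ and $w=2$. Then $\E[r(X_0)]=1$ and $\nu=\mathcal N(0,2)$, so
\[
h_t(y)=\frac1{\sqrt{1+t}}\exp\Big(\frac{ty^2}{2(1+t)}\Big),
\qquad
\dd Y_t^w=\Big(\frac2{1+t}-\frac1{2t}\Big)Y_t^w\,\dd t+\frac{\dd B_t}{\sqrt t}.
\]
The sampler started at time zero is given by $\sqrt t\,Y_t^w=(1+t)^2\int_0^t(1+v)^{-2}\dd B_v$. Hence $\sqrt{t/(1+t)}\,Y_t^w$ is a centered Gaussian with variance $((1+t)^3-1)/3$, and $\E[h_t(Y_t^w)]=\infty$ exactly when $(1+t)^3\ge4$. Both sides of \eqref{eq:main} with $s=0$ are therefore infinite for every $\delta\le2-4^{1/3}\approx0.41$.

\begin{thebibliography}{99}

\bibitem[Azangulov et~al.(2025)]{azangulov2025}
Azangulov, I., Potaptchik, P., Li, Q., Aamari, E., Deligiannidis, G., and Rousseau, J. (2025).
Adaptive diffusion guidance via stochastic optimal control. arXiv:2505.19367.

\bibitem[Bradley and Nakkiran(2024)]{bradley2024}
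Bradley, A. and Nakkiran, P. (2024).
Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, H., Xu, X., and Bu, Y. (2026).
Information-theoretic classifier-free guidance with adaptive schedule optimization. arXiv:2606.24025.

\bibitem[Chidambaram et~al.(2024)]{chidambaram2024}
Chidambaram, M., Gatmiry, K., Chen, S., Lee, H., and Lu, J. (2024).
What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074.

\bibitem[Dhariwal and Nichol(2021)]{dhariwal2021}
Dhariwal, P. and Nichol, A. (2021).
Diffusion models beat GANs on image synthesis. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Guo et~al.(2026)]{guo2026}
Guo, Z., Tang, W., and Xu, R. (2026).
Conditional diffusion guidance under hard constraint: A stochastic analysis approach. arXiv:2602.05533.

\bibitem[Ho et~al.(2020)]{ho2020}
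Ho, J., Jain, A., and Abbeel, P. (2020).
Denoising diffusion probabilistic models. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Ho and Salimans(2022)]{ho2022}
Ho, J. and Salimans, T. (2022).
Classifier-free diffusion guidance. arXiv:2207.12598.

\bibitem[Jiang and Zhang(2009)]{jiang2009}
Jiang, W. and Zhang, C.-H. (2009).
General maximum likelihood empirical Bayes estimation of normal means. \emph{The Annals of Statistics}, 37(4):1647--1684.

\bibitem[Jiao et~al.(2025)]{jiao2025}
Jiao, Y., Chen, Y., and Li, G. (2025).
Towards a unified framework for guided diffusion models. arXiv:2512.04985.

\bibitem[Kakade and Langford(2002)]{kakade2002}
Kakade, S. and Langford, J. (2002).
Approximately optimal approximate reinforcement learning. In \emph{International Conference on Machine Learning}.

\bibitem[Karatzas and Shreve(1991)]{karatzas1991}
Karatzas, I. and Shreve, S.~E. (1991).
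\emph{Brownian Motion and Stochastic Calculus}. Springer, second edition.

\bibitem[Li and Jiao(2025)]{li2025}
Li, G. and Jiao, Y. (2025).
Provable efficiency of guidance in diffusion models for general data distribution. In \emph{International Conference on Machine Learning}. arXiv:2505.01382.

\bibitem[Rogers and Williams(2000)]{rogers2000}
Rogers, L.~C.~G. and Williams, D. (2000).
\emph{Diffusions, Markov Processes and Martingales}, volume~2. Cambridge University Press.

\bibitem[Saha and Guntuboyina(2020)]{saha2020}
Saha, S. and Guntuboyina, A. (2020).
On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{The Annals of Statistics}, 48(2):738--762.

\bibitem[Song et~al.(2021)]{song2021}
Song, Y., Sohl-Dickstein, J., Kingma, D.~P., Kumar, A., Ermon, S., and Poole, B. (2021).
Score-based generative modeling through stochastic differential equations. In \emph{International Conference on Learning Representations}.

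\bibitem[Takakura et~al.(2026)]{takakura2026}
Takakura, S., Wachi, A., Higuchi, R., Miyaguchi, K., and Suzuki, T. (2026).
Steepest guidance: A practical and principled approach to inference-time alignment of flow and diffusion-based models. arXiv:2609.39091.

\bibitem[Wu et~al.(2024)]{wu2024}
Wu, Y., Chen, M., Li, Z., Wang, M., and Wei, Y. (2024).
Theoretical insights for diffusion guidance: A case study for Gaussian mixture models. arXiv:2403.01639.

\bibitem[Xu et~al.(2026)]{xu2026}
Xu, Y., Huang, M., Su, L., Liu, Z., Wang, W., You, J., and Liu, J. (2026).
Classifier-free guidance by direct conditional denoising regression and its guidance scale. arXiv:2612.34374.

\end{thebibliography}

\end{document}
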